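# ZERO-FREE DENSITIES ON THE SOLUTION SETS OF MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be any maximal monotone operator in $R^n$, and decompose Lebesgue measure along the relative interiors of the solution sets $T^{-1}(y)$. Almost every one of these sets then carries a polynomial density. We prove that this polynomial has no complex zero whose real part lies in the relative interior of the set. For solution sets of dimension one the condition is also sufficient, and this determines all the densities that occur on them.

AMS Subject Classifications: 47H05, 90C33, 28A50, 26C10.

Key Words: Monotone operators, generalized equations, disintegration, stable polynomials

## SIGNIFICANCE AND EXPLANATION

An equilibrium problem governed by a monotone operator may have many solutions, and a single solution set can be any closed convex set. As the data vary, however, the solution sets must fit together. A density on each set records how its neighbors spread apart or crowd together.

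For smooth problems this density is a determinant built from a symmetric matrix and a skew one, which restricts its complex roots. We show that the restriction holds with no smoothness at all. For segments and half-lines of solutions it is the only restriction, apart from a bound on the degree.

## 1. INTRODUCTION.

Robinson [14] described the solution set of a monotone linear generalized equation by separating the symmetric part of its matrix from the skew part. We ask what remains of this structure for an arbitrary maximal monotone operator $T$. Our answer concerns the whole family of solution sets $X_y:=T^{-1}(y)$.

The model is a family of sets $\{((K+S(t))\eta,t): t\in D\}$, indexed by $\eta$. Here $K$ is skew, and $S(t)$ is symmetric, affine in $t$, and positive definite on the convex set $D$. Lebesgue measure has density $\det(K+S(t))$ on these sets. This polynomial has no zero with $\operatorname{Re}t\in D$, since the matrix then has positive definite Hermitian part. Our main result, Theorem 2, gives the same conclusion for every maximal monotone operator.

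Smoothing $T$ does not prove this, because it only represents the density as an average of such determinants. On $(0,\infty)$, both $1$ and $t^3$ are determinants of this kind, but $1+t^3$ has zeros with positive real part. We must show that such mixtures never arise. Section 2 constructs the densities, Sections 3 to 6 prove the theorem, and Section 7 gives the converse.

For general families of disjoint segments the conditional measures can be point masses [2]. Caravenna and Daneri [4] proved that on the faces of a convex function they are equivalent to Hausdorff measure. On the transport rays of a scalar 1-Lipschitz function on $R^n$, the densities are real-rooted polynomials; see [11, 12]. Ciosmak [5] obtained log-concavity on the leaves of top dimension of a vector-valued 1-Lipschitz map. I know of no earlier result locating the zeros for monotone operators without a potential. Relative boundaries, the subject of a conjecture in [7], are not treated here.

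Four of our tools are adapted from elsewhere: Macbeath regions [8], slowly varying norms [10, §1.4], Brenier's generalized flows [3], and Pliss's counting argument [13].

We use the following facts about a maximal monotone operator $F$ in finite dimensions; see [15, Ch. 12] and [6].

**(M1)** The set $\operatorname{cl}\operatorname{dom}F$ is convex and has the same interior as $\operatorname{dom}F$. The value $F(x)$ is nonempty and bounded exactly on this interior. There $F$ is locally bounded, and almost everywhere single-valued and continuous. If the interior is nonempty, then $F(x)=\operatorname{conv}F_0(x)+N(x)$, where $F_0(x)$ consists of limits of values at such points and $N$ is the normal cone to $\operatorname{cl}\operatorname{dom}F$ [15, Th. 12.67].

**(M2)** Maximality is preserved by restricting $F$ to an affine subspace that meets $\operatorname{int}\operatorname{dom}F$ and projecting the values. It is also preserved by adding a maximal monotone operator whose domain meets that interior. Every monotone operator has a maximal extension with domain in the closed convex hull of its own.

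**(M3)** If the graphs of a sequence of maximal monotone operators meet a fixed bounded set, a subsequence converges graphically to a maximal monotone $F$. On compact subsets of $\operatorname{int}\operatorname{dom}F$, its terms are eventually nonempty-valued and uniformly bounded.

Call a set *null* if $\langle x-x',y-y'\rangle=0$ for all of its pairs of points $(x,y)$, $(x',y')$. By maximality, the convex hull of a null subset of the graph is a null subset of the graph. The graph contains a null line of direction $(\ell,\kappa)$ exactly when $\langle\ell,\kappa\rangle=0$ and $\langle\kappa,x\rangle+\langle\ell,y\rangle$ is constant on it. It is then invariant under translation in that direction.

We call $F$ *pointed* if its graph contains no null line. Its domain and range then have interior points. We also use the following consequence of the recession cone calculus.

**(M4)** A closed convex set that is mapped linearly onto a line, with bounded fibers, contains a line.

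## 2. THE DENSITY ON A SOLUTION SET.

Let $T$ be maximal monotone in $R^n$, and put $X^*:=\bigcup_y\operatorname{ri}X_y$. The following preliminary fact is a version of Steiner's formula (compare [9]).

**PROPOSITION 1:** *There are a $\sigma$-finite Borel measure $\nu$ and, for $\nu$-almost every $y$, a nonzero polynomial $\rho_y$ on $\operatorname{aff}X_y$, nonnegative on $X_y$ and of degree at most $n-\dim X_y$, such that for all Borel sets $Z$*

$$\operatorname{vol}(Z\cap X^*)=\int\!\!\int_{Z\cap\operatorname{ri}X_y}\rho_y\,d\mathcal H^{\dim X_y}\,d\nu(y).\tag{2.1}$$

PROOF: We may assume that $\operatorname{dom}T$ has an interior. The dimension, affine hull and relative interior of $X_y$ depend on $y$ in a Borel manner, and different solution sets overlap only in the negligible set where $T$ is multivalued. Dimensions $0$ and $n$ are trivial.

It therefore suffices to fix a coordinate splitting $x=(\xi,t)\in R^d\times R^k$, $y=(\eta,\tau)$, and to consider those $y$ for which $\operatorname{ri}X_y$ is the graph of an affine map $\xi_y(t)$ over an open set $O_y\subset R^k$.

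For $t\in O_y$, (M2) shows that
$$A_t(\eta):=\{\xi:(\eta,\tau')\in T(\xi,t)\text{ for some }\tau'\}$$
is maximal monotone. Comparison with the points of $X_y$ gives $\langle\tau'-\tau,t-t'\rangle\ge0$ for all $t'$ near $t$, so $\tau'=\tau$. Hence $\eta$ determines $y$, $A_t(\eta)=\{\xi_y(t)\}$, and $\eta\in\operatorname{int}\operatorname{dom}A_t$.

Let $\Delta\subset R^k$ be a simplex with rational vertices $t_0,\dots,t_k$. For $t=\sum\alpha_lt_l\in\Delta$ and $\lambda\ge0$, consider $F=\sum\alpha_lA_{t_l}+\lambda I$ on $\bigcap_l\operatorname{int}\operatorname{dom}A_{t_l}$. If $\Delta\subset O_y$, then $F(\eta)=\{\xi_y(t)+\lambda\eta\}$.

The measure $E\mapsto\operatorname{vol}F(E)$ is the vague limit of $\det(DF_\delta+\delta I)\,d\eta$, where $F_\delta$ is a mollification. This follows by a change of variables and almost everywhere convergence of the inverses; see also [1]. The measure is therefore a polynomial of degree at most $d$ in $(t,\lambda)$, with signed measures as coefficients.

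Choose a finite measure $\nu$ dominating these coefficients for all $\Delta$. For Borel sets $Y\subset\{y:\Delta\subset O_y\}$ we obtain

$$\operatorname{vol}\{\xi_y(t)+\lambda\eta:y\in Y\}=\int_Y\rho_y(t,\lambda)\,d\nu(y)\qquad(t\in\Delta,\ \lambda\ge0),\tag{2.2}$$

with polynomials $\rho_y(t,\lambda)$. For almost every $y$ these are nonnegative, and the polynomials belonging to overlapping simplices agree. Put $\lambda=0$, discard the zero polynomials, and apply Fubini's theorem. ∎

By uniqueness of conditional measures, almost every $\rho_y$ is determined up to a positive factor. We can now state the main result.

**THEOREM 2:** *For every maximal monotone $T$ in $R^n$ and $\nu$-almost every $y$, the polynomial $\rho_y$ has no zero $z$ in the complexification of $\operatorname{aff}X_y$ with $\operatorname{Re}z\in\operatorname{ri}X_y$.*

The proof magnifies a supposed counterexample until all its solution sets carry the same density. A zero of that density makes a family of Laplace transforms vanish, and an induction on dimension shows that this is impossible.

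## 3. RESCALING A MONOTONE OPERATOR.

Let $F$ be pointed and maximal monotone in $R^m$, and let $O=\operatorname{int}\operatorname{dom}F$. For $a\in O$ and $\varepsilon>0$ put
$$E_0(a,\varepsilon):=\{h:\langle y_+-y_-,h\rangle\le\varepsilon\text{ for some }y_\pm\in F(a\pm h)\}.$$
This is a symmetric neighborhood of $0$. Monotonicity gives $\theta E_0(a,\varepsilon)\subset E_0(a,\theta\varepsilon)$ for $0<\theta<1$.

The set is bounded. Otherwise this inclusion and local boundedness would give a line $a+R\ell\subset O$ over which $\langle F,\ell\rangle$ is constant, and (M4) would give a null line.

Call the closed convex hull $E(a,\varepsilon)$ of $E_0(a,\varepsilon)$ the *cell* at $a$, and write $\|\cdot\|_a$ for its gauge. Let $\mathbb B$ be the unit ball.

**LEMMA 3:** *There is $\gamma\in(0,1)$, depending only on $m$, with the following property. For each $a$, $\varepsilon$ and $b\in F(a)$, there are an invertible $B$ and a skew $K$ such that $\hat F(v):=\varepsilon^{-1}B^T(F(a+Bv)-b)-Kv$ satisfies*
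$$\gamma\mathbb B\subset B^{-1}E(a,\varepsilon)\subset\gamma^{-1}\mathbb B,\qquad \hat F(\gamma\mathbb B)\subset\gamma^{-1}\mathbb B.\tag{3.1}$$
*Every limit of such rescaled operators is pointed.*

PROOF: Choose the columns of $B$ in $E_0(a,\varepsilon)$, with $|\det B|$ more than half its supremum. Then $B^{-1}E(a,\varepsilon)$ contains the signed unit vectors $v_\alpha$ and lies in $[-2,2]^m$.

Before $K$ is subtracted, there are values $y_\alpha$ at $v_\alpha$ with $0\le\langle v_\alpha,y_\alpha\rangle\le1$. Monotonicity gives
$$\langle v_\alpha,y_\beta\rangle+\langle v_\beta,y_\alpha\rangle\le2.$$
For two fixed coordinate axes, the four expressions obtained by varying the signs sum to zero. Each of them is therefore bounded in absolute value.

Take $K$ to be the skew part of the matrix whose columns are the values at the positive unit vectors. Then all $y_\alpha-Kv_\alpha$ are bounded. For $y\in\hat F(v)$ we have $\langle v_\alpha-v,y\rangle\le\langle v_\alpha-v,y_\alpha-Kv_\alpha\rangle$, which bounds $y$ when $|v|\le1/(2\sqrt m)$. This proves (3.1).

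Suppose a limit has a null line of direction $(\ell,\kappa)$. Boundedness near $0$ gives $\ell\ne0$. The line $R\ell$ is interior to the limit domain, and the values over it are orthogonal to $\ell$. By (M3), any fixed multiple of $\ell$ eventually lies in the rescaled cells, contrary to (3.1). ∎

Put $\Lambda=2/\gamma^2$ and $\delta=\Lambda^{-2}$. By (3.1), $\Lambda^{-1}E(a,\varepsilon)\subset E_0(a,\varepsilon)$. Also, $\|a'-a\|_a<\Lambda^{-1}$ implies $\|\cdot\|_{a'}\le\Lambda\|\cdot\|_a$. Applying this twice shows that if $\|a'-a\|_a<\delta$, then

$$\Lambda^{-1}\le\|\cdot\|_{a'}/\|\cdot\|_a\le\Lambda,\qquad\langle a'-a,F(a')-F(a)\rangle\le\varepsilon.\tag{3.2}$$

Let $N_j(a)$ be the open set of points reached from $a$ in at most $j$ such steps. It has two properties that we shall use.

- If $Y\subset O$ is compact, the sets $N_j(a)$ with $a\in Y$ and $\varepsilon\le1$ lie in one compact subset of $O$. Indeed, the cells are locally uniformly bounded, and a step reduces the distance to $\partial O$ by at most the factor $1-\delta$.
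- If $F_i\to F$ and $0\in\operatorname{int}\operatorname{dom}F$, each compact subset of this interior lies in the set $N_j(0)$ of $F_i$, formed with $\varepsilon=1$, for some $j$ and all large $i$. Indeed, by (M3) the cells along segments from $0$ to this subset contain a fixed ball.

**LEMMA 4:** *Let $Y$ be relatively compact in $O$, with positive outer measure $\mu(Y)$ for a Radon measure $\mu$. Let $\omega_1,\omega_2,\dots$ be finite measures. For each $\varepsilon$ there is $a\in Y$ such that, for all $j$,*
$$\omega_j(N_j(a))\le C_j\,\omega_j(R^m)\,\mu(N_1(a))/\mu(Y),$$
*where $C_j$ depends only on $j$ and $m$.*

PROOF: Choose a maximal disjoint family of sets $a_l+\delta'E(a_l,\varepsilon)$ with $a_l\in Y$ and $\delta'=\delta/(2+2\Lambda^2)$. By (3.2), the sets $N_1(a_l)$ cover $Y$. By (3.2) and a comparison of volumes, each point belongs to at most $C_j'$ of the sets $N_j(a_l)$. Hence
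$$\sum_l\sum_j\frac{2^{-j}\,\omega_j(N_j(a_l))}{C_j'\,\omega_j(R^m)}\le1\le\sum_l\frac{\mu(N_1(a_l))}{\mu(Y)},$$
and one index $l$ has the required property. ∎

## 4. OPERATORS RULED BY SOLUTION SEGMENTS.

Let $G$ be maximal monotone in $R^d\times R$, with domain in the slab $|t|\le1$. Write
$$\Gamma_t:=\{(\xi,\eta):(\eta,\tau)\in G(\xi,t)\text{ for some }\tau\}.$$
A *thread* is a quadruple $(\xi,e,\eta,\tau)$ such that $(\eta,\tau)\in G(\xi_t,t)$ for $|t|<1$, where $\xi_t:=\xi+te$.

A *chart* is a linear substitution $(\xi,\eta)\mapsto(x,x^*)$ with $\langle x,x^*\rangle=\langle\xi,\eta\rangle$. Written in any chart, $G$ is still maximal monotone. Only the kernel of $x$ will matter. It is a $d$-dimensional null subspace, so it has the form $\xi+\eta=Q(\xi-\eta)$ with $Q$ orthogonal. We may therefore always take the chart to be an orthogonal map, and such charts form a compact set.

A *weight* is a function $p$, holomorphic on the strip $\Sigma:=\{|\operatorname{Re}t|<1\}$, nonnegative on $(-1,1)$, with $p(0)=1$. Let $\pi$ be a Radon measure on pairs (thread, weight), with weights in a compact set $\mathcal P$. For $t\in(-1,1)$, consider the image of $p(t)\pi$ under $x(\xi_t,\eta)$.

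- We call $\pi$ a *partial flow* if all these images are at most Lebesgue measure. The difference, integrated over $t$, is its *defect*.
- We call $\pi$ a *flow* if each image equals Lebesgue measure on $x(\Gamma_t)$.
- A *system* consists of $G$, a chart and a nonzero flow, with $\Gamma_0$ pointed and maximal monotone, and all members of $\mathcal P$ positive on $(-1,1)$.

In a system every $\Gamma_t$ with $|t|<1$ is maximal monotone, by (M2).

The substitutions
$$\eta=\eta_0+B\hat\eta,\quad \hat\xi=\varepsilon^{-1}B^T(\xi-\xi_0-te_0)-K\hat\eta,\quad\hat\tau=\varepsilon^{-1}(\tau-\tau_0+\langle e_0,\eta-\eta_0\rangle),\tag{4.1}$$
with $K$ skew, carry systems to systems once the chart is transported and $\pi$ is multiplied by a constant. They can move any given thread to zero.

**LEMMA 5:** *Let $G_i$ have the zero thread, convergent charts, and partial flows $\pi_i$ with a common $\mathcal P$. Suppose their sections $\Gamma_{0,i}$ converge to a pointed maximal monotone $\Gamma$. Then, along a subsequence, $G_i\to G$ with $\Gamma_0=\Gamma$, and $\pi_i$ converges vaguely to a partial flow $\pi$. If the defects tend to zero on compact subsets of the interior of the domain of $G$ in the limit chart, then $\pi$ is a nonzero flow.*

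PROOF: Comparison with the zero thread gives $(1-|t|)|\tau|\le\langle\xi,\eta\rangle$ at every point $(\xi,t;\eta,\tau)$ of a graph. So a limit $G$ given by (M3) has $\Gamma_0\supset\Gamma$, and maximality gives equality.

We claim that threads for which $(\xi_t,\eta)$ is bounded, at some $t$ in a compact part of $(-1,1)$, form a bounded set. Their $\tau$ is bounded by the preceding inequality. For any graph point $(\xi',0;\eta',\tau')$, the function
$$s\mapsto\langle\xi_s-\xi',\eta-\eta'\rangle+s(\tau-\tau')$$
is affine and nonnegative on $(-1,1)$. It is bounded at $s=t$, so its slope is bounded. Apply this to the origin, and to points approximating $d$ points of $\Gamma$ whose $\eta'$ form a basis. This bounds $e$ and proves the claim.

The condition at $t=0$ makes the $\pi_i$ locally bounded. Any vague limit is a partial flow, by lower semicontinuity.

In the limit chart, the domain of $G$ contains $x(\Gamma)\times\{0\}$ and $\{0\}\times(-1,1)$, so it has an interior. Let $\varphi$ be continuous with compact support in that interior. By (M3) and the claim, the threads meeting this support are uniformly bounded. If the defects tend to zero, then
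$$\int\varphi(x(\xi_t,\eta),t)\,p(t)\,d\pi=\int\varphi(x,t)\,dx$$
for almost every $t$, and by continuity for every $t$. The boundary of $x(\Gamma_t)$ is negligible, so $\pi$ is a flow. ∎

The last argument, with Fatou's lemma, also shows that the flow condition need only be checked for a dense set of $t$.

**LEMMA 6:** *In a system, every graph point with $|t|<1$ lies on a thread. Consequently the operators $A_t(\eta):=\{\xi:(\xi,\eta)\in\Gamma_t\}$ have a common domain, with nonempty interior $\Omega$. Writing $A=A_0$, there is a locally Lipschitz function $g$ on $\Omega$ such that $A_t=A+t\nabla g$ almost everywhere.*

PROOF: Work in the chart. The graph points on threads form a relatively closed set, by the claim just proved, and they lie over a dense subset of the domain. They therefore include the limit values in (M1).

Two threads satisfy
$$\langle\eta-\eta',\xi_s-\xi'_{s'}\rangle+(s-s')(\tau-\tau')\ge0.\tag{4.2}$$
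If they pass over the same point $(x,t)$, this affine function of $(s,s')$ vanishes at the interior point $(t,t)$, and hence everywhere. Their convex combinations are then threads. A normal to the domain at $(x,t)$ is normal along each thread over that point, so adding it produces another thread. The first assertion now follows from (M1).

By (4.2), threads with the same $\eta$ have the same $\tau$; call it $-g(\eta)$. Taking $s'=0$ gives
$$|g(\eta)-g(\eta')-\langle e,\eta-\eta'\rangle|\le\langle\eta-\eta',\xi-\xi'\rangle.$$
So $g$ is locally Lipschitz on $\Omega$, and $e=\nabla g(\eta)$ wherever $A$ is single-valued. ∎

For $\varphi\in C_c(R^d)$, $\beta>0$ and $w\in\Omega$, define the *transform*
$$L(t):=\int\varphi(\eta)\,e^{-\beta\langle\eta-w,\xi_t\rangle}\,p(t)\,d\pi\qquad(t\in\Sigma).\tag{4.3}$$
Comparison with threads whose $\eta'$ surround $w$ gives, for real $s$,
$$\langle\eta-w,\xi_s\rangle\ge c|\xi_s|-C(1+|\eta|).\tag{4.4}$$
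The flow condition at $s=\operatorname{Re}t$ therefore makes (4.3) absolutely convergent, locally uniformly in $t$. So $L$ is holomorphic on $\Sigma$.

For real $t$, almost every $x$ has just one point of $\Gamma_t$ above it. Thus **$L$ depends only on the sections $\Gamma_t$ and the chart, and not on the flow.**

Say that a system *vanishes at* $t_0\in\Sigma$ if all its transforms do. This property is preserved by (4.1), because the additional factors at $t_0$ can be absorbed into $\varphi$ and $\beta$. It is also preserved by limits of systems as in Lemma 5, because (4.4) then holds uniformly and controls the tails.

**LEMMA 7:** *Suppose a system vanishes at $t_0$, and that one of the following holds.*

*(a) Some nonzero linear function of $x$ depends only on $\eta$.*

*(b) We have $x=\xi$ and $\Omega=U\times\Omega'$, where $U\ne\{0\}$ is a coordinate subspace. Moreover, $e_U=W\xi_U$ for $\pi$-almost every thread, where $\det(I+tW)\ne0$ on $\Sigma$.*

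*Then some system of smaller dimension vanishes at $t_0$.*

PROOF: In case (a), arrange that $x_1=\eta_1$. The kernel of $x$ then contains the $\xi_1$-axis. So we may take $x_1^*=\xi_1$, with the other chart coordinates forming a chart for $(\xi',\eta')$. Let $U$ be the first axis and put $W=0$.

In both cases $x_U=(I+tW)q$ along almost every thread, with $q$ constant. Disintegrate $\pi=\int\pi_q\,dq$. Take $q$ in the interior of the projection of $x(\Gamma_0)$, and restrict $G$, in the chart, to the affine subspace $x_U=(I+tW)q$. The restriction is maximal monotone by (M2). Threads in this subspace project to threads. By Fubini's theorem at rational $t$, almost every $\pi_q$ is a flow for the restriction, with weights $p(t)/\det(I+tW)$.

The new section at $0$ is pointed. Indeed, the preimage of a null line would be a closed convex null subset of $\Gamma_0$. Its fibers are bounded because $q$ is interior, so (M4) would contradict pointedness.

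It remains to check vanishing.

In case (a), the function $\varphi$ can localize in $q=\eta_1$. Hence the integral (4.3) at $t_0$, taken against $\pi_q$, vanishes for almost every $q$ and a countable dense family of $(\varphi,\beta,w)$. By (4.4) it vanishes for all of them. Taking $w_1=q$ gives the transforms of the restriction.

In case (b), write $\eta=(u,\eta')$ and fix $\varphi,\beta,w'$. As a function of $w_U$, the value $L(t_0)$ has the form
$$\int e^{\beta\langle w_U,(I+t_0W)q\rangle}\,\kappa(dq)$$
for a complex measure $\kappa$. It converges absolutely for every $w_U\in U$, so $\kappa$ has all exponential moments. Its entire Laplace transform vanishes on $(I+t_0W)^TU$, and this matrix is invertible. Hence $\kappa=0$.

Arguing as in case (a), for almost every $q$ we get
$$\int\varphi(u,\eta')\,e^{-\beta\langle u,(I+t_0W)q\rangle}\,e^{-\beta\langle\eta'-w',\xi'_{t_0}\rangle}\,p(t_0)\,d\pi_q=0$$
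for all $\varphi$, $\beta$, and all $w'$ admissible for the restriction. Absorb the first exponential into $\varphi$, and remove the cutoff in $u$ by dominated convergence. ∎

## 5. A NONVANISHING THEOREM.

We now come to the main step.

**THEOREM 8:** *No system vanishes at a point of $\Sigma$.*

PROOF: Suppose one does, at $t_0$, and take its dimension $d$ to be least. If $d=0$, the transforms are nonzero constants for $\varphi\neq 0$, so $d\ge1$. By Lemma 7, case (a) holds for no $d$-dimensional system vanishing at $t_0$. The kernel of $x$ is therefore of the form $\xi=K\eta$, and after (4.1) we may assume $x=\xi$.

*Step 1: The symmetric part controls the skew part.* Apply Lemma 3 to $A$ at any $a\in\Omega$ and $\varepsilon>0$. This is a substitution (4.1), in which we also move a thread with $\eta=a$ to zero.

The resulting matrices $K$ are bounded over all $a$ and $\varepsilon$. Otherwise the transported kernels $\{\hat\xi=-K\hat\eta\}$ would have a limit containing a nonzero vector with $\hat\eta=0$. Lemma 5 would then give a vanishing system in case (a).

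We may thus rescale with $K=0$, and (3.1) gives
$$|\langle A(a+h)-A(a+h'),v\rangle|\le C\varepsilon\qquad(h,h'\in\delta E(a,\varepsilon),\ v\in E(a,\varepsilon)).\tag{5.1}$$

Let $S$ be the symmetric part of the distribution $DA$. It is a positive semidefinite matrix measure. Put $\mu=\operatorname{tr}S$ and $S=\sigma\mu$.

For vectors $h,v$ and small $s>0$, the cell at $a$ contains $sh$ and $sv$ whenever $\varepsilon$ exceeds
$$s\langle A(a+sh)-A(a-sh),h\rangle+s\langle A(a+sv)-A(a-sv),v\rangle.$$
Insert this in (5.1), divide by $s^2$, and let $s\to0$ in distributions. We obtain $|\langle DA\,h,v\rangle|\le C(\langle Sh,h\rangle+\langle Sv,v\rangle)$. Also, $S\pm D^2g\succeq0$ by Lemma 6. Thus $DA=M\mu$ and $D^2g=H\mu$, with
$$|\langle Mh,v\rangle|+|\langle Hh,v\rangle|\le C\langle\sigma h,h\rangle^{1/2}\langle\sigma v,v\rangle^{1/2}.\tag{5.2}$$

If $\mu=0$, then $A$ and $\nabla g$ are constant, and (4.1) makes both zero. By (M1), $\Gamma_t$ is then independent of $t$. The transforms are constant, and some are positive, a contradiction. Hence $\mu\ne0$.

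*Step 2: Choice of centers and scales.* Let $r\ge1$ be the $\mu$-essential supremum of $\operatorname{rank}\sigma$. By (5.2), the $2d\times d$ matrix $J$ with blocks $M$ and $H$ has rank at most $r$. Choose a Borel field $\Pi$ of orthogonal projections of $R^{2d}$, of rank $2d-r$, with $\Pi J=0$. Choose a compact $Y\subset\Omega$ with $\mu(Y)>0$, on which the $r$-th largest eigenvalue of $\sigma$ is at least some $c_0>0$.

Let $\varrho(a,\varepsilon)$ be the radius of the largest ball about $0$ in $E(a,\varepsilon)$. If $s\le\varrho(a,\varepsilon)$, then (5.1) and $\mu=\operatorname{div}A$ give
$$\mu(a+\tfrac12\delta s\mathbb B)\le C\varepsilon s^{d-2}.$$
At $\mu$-almost every point, the lower density of $\mu$ with respect to Lebesgue measure is positive. So, on a subset $Y_1\subset Y$ of positive measure, $\varrho(a,\varepsilon)\le C\sqrt\varepsilon$ for all $\varepsilon\le1$.

Put $b_l=2^{l/4}\varrho(a,2^{-l})$, and call $l$ a *record* for $a$ if $b_l\le b_0,\dots,b_{l-1}$. We have $b_l\ge b_{l-1}/2$ and $b_l\le C2^{-l/4}$. Hence, for all large $N$, each $a\in Y_1$ has at least $N/5$ records up to $N$. It follows that infinitely many $l$ are records on a set of outer measure at least $\mu(Y_1)/6$. At a record $l$, with $\varepsilon=2^{-l}$,
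$$\varrho(a,2^j\varepsilon)\ge2^{j/4}\varrho(a,\varepsilon)\qquad(0\le j\le l).\tag{5.3}$$

Let $Z_j\subset\Omega$ be increasing compact sets containing $N_j(a)$ for all $a\in Y$ and $\varepsilon\le1$. Choose continuous symmetric fields $\Pi_i$ with $0\preceq\Pi_i\preceq I$, trace $2d-r$, and $\int_{Z_i}|\Pi_i-\Pi|^2d\mu\le1/i$.

Next take one of the levels $l\ge i$ just found, and put $\varepsilon_i=2^{-l}$. Take $l$ so large that $\Pi_i$ varies by less than $1/i$ on subsets of $Z_i$ of diameter $iC\sqrt{\varepsilon_i}$. Apply Lemma 4 to the record set, with $\mu$ restricted to $Y$. It gives a point $a_i$ satisfying (5.3) and
$$\int_{N_j(a_i)}(1+i|\Pi_i-\Pi|^2)\,d\mu\le C_j\,\mu(N_1(a_i)\cap Y)\qquad(j\le i),\tag{5.4}$$
where $C_j$ is independent of $i$.

*Step 3: The limit.* Rescale at $(a_i,\varepsilon_i)$ with $K=0$, and denote the rescaled objects by $A_i,g_i,S_i$. By Lemmas 3 and 5, a subsequence converges to a system vanishing at $t_0$. Denote its objects by $\bar A,\bar g,\bar S,\bar\Omega$. It has $x=\xi$. The maps $(A_i,\nabla g_i)$ are locally uniformly bounded on $\bar\Omega$ and converge almost everywhere. So the $S_i$ have locally bounded mass.

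Write $\varrho_i=\varrho(a_i,\varepsilon_i)$. The norms of $R_i:=\varrho_iB_i^{-1}$ are bounded above and away from zero, so we may assume $R_i\to R\ne0$. Rotate the new coordinates to the principal axes of $B_i$. Then $U:=\operatorname{im}R$ is a coordinate subspace, and $B_i$ has norm $O(\varrho_i)$ on $U$.

By (5.1) at level $2^j\varepsilon_i$ and (5.3), $A_i$ is bounded by $C2^j$ on $\delta2^{j/4}R_i\mathbb B$. Hence $\bar\Omega=U\times\Omega'$. We write $\eta=(u,\eta')$.

Let $\mu_i$ be the image of $\mu$ in the new coordinates, multiplied by $\varrho_i^2/(\varepsilon_i|\det B_i|)$. We keep the names of the transported fields. Then
$$R_i^TS_iR_i=\sigma\mu_i.\tag{5.5}$$
In particular $\mu_i$ is locally bounded. By (5.4), $\int|\Pi_i-\Pi|^2d\mu_i\to0$ on compact subsets of $\bar\Omega$.

We claim that $\dim U\ge r$. Otherwise $\ker R$ has codimension less than $r$, so the trace of $\sigma$ on $\ker R$ is at least $c_0$ at points of $Y$. By (5.5), the $\mu_i$-measure of the image of $N_1(a_i)\cap Y$ tends to zero. Then (5.4) gives $\mu_i\to0$ locally, so $R^T\bar SR=0$. For $\ell\in U$, the function $\langle\bar A,\ell\rangle$ is then constant on almost every line parallel to $\ell$. This contradicts the boundedness of cells and proves the claim.

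The map $(R_i^TA_i,R_i^T\nabla g_i)$ equals $(\varrho_i/\varepsilon_i)(A,\nabla g)$ up to a constant, so $\Pi$ annihilates its derivative. By (5.2) and the Cauchy–Schwarz inequality, the product of $\Pi_i-\Pi$ with this derivative has total variation at most
$$C\Big(\int|\Pi_i-\Pi|^2d\mu_i\Big)^{1/2}\Big(\int d\operatorname{tr}S_i\Big)^{1/2}$$
on any compact set.

We may replace $R_i$ by $R$, since the derivatives have locally bounded mass. By the choice of $\varepsilon_i$, we may also replace $\Pi_i(u,\eta')$ by $P_i(\eta'):=\Pi_i(0,\eta')$. Thus, with $z_i:=(R^TA_i,R^T\nabla g_i)$,
$$P_i(\eta')\,Dz_i\to0\quad\text{locally in total variation.}\tag{5.6}$$

*Step 4: A linear relation.* Let $z=\lim z_i$. It is an injective linear image of $(\bar A_U,\nabla_u\bar g)$. For $\chi\in C_c^\infty(U)$, write $z^\chi(\eta')=\int\chi z\,du$, and similarly $z_i^\chi$.

On every slice $\eta'=$ const, the $U$-component of $\bar A_t$ is single-valued for almost every $u$. Closedness of the graph and local boundedness therefore make $z^\chi$ continuous.

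Let $V(\eta')$ be the span of the $z^\chi(\eta')$ with $\int\chi=0$. The values of $\bar A_U(\cdot,\eta')$ lie in no hyperplane, since cells are bounded. So $V(\eta')$ projects onto the first block $R^TU$, and $\dim V(\eta')\ge\dim U\ge r$.

The $u$-derivatives in (5.6) give $P_iz_i^\chi\to0$ in $L^1_{\rm loc}$ whenever $\int\chi=0$. Pass to a subsequence, using a countable dense family of $\chi$. At almost every $\eta'$, each limit point of $P_i(\eta')$ annihilates $V(\eta')$, lies between $0$ and $I$, and has trace $2d-r$. This forces $\dim V(\eta')=\dim U=r$. It also forces $P_i\to P$ almost everywhere, where $P(\eta')$ is the projection onto $V(\eta')^\perp$.

Next we show that $V$ is constant. For $\ell\in U$, the measure $\langle S_i\ell,\ell\rangle$ is the derivative of the locally bounded function $\langle A_i,\ell\rangle$ in direction $\ell$. On compact sets, its $\eta'$-marginal therefore has uniformly bounded density. By (5.2) and the Cauchy–Schwarz inequality,
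$$\Big|\int f\,Dz_i^\chi\Big|\le C\|f\|_{L^2}$$
for test functions $f$ supported in a fixed compact part of $\Omega'$. So $Dz_i^\chi\to Dz^\chi$ weakly in $L^2_{\rm loc}$, and (5.6) gives
$$P\,Dz^\chi=0\quad\text{for all }\chi.\tag{5.7}$$

Near any point of $\Omega'$, choose $r$ independent vectors $z^\chi$ with $\int\chi=0$. They are continuous, belong to $H^1$, and by (5.7) have derivatives in their own span. Their normalized exterior product has zero gradient. Hence $V$ is locally constant almost everywhere, and so constant on the convex set $\Omega'$.

Now $Pz$ is constant on almost every slice, and by (5.7) it is constant throughout. Since $V$ is a graph over the first block, a substitution (4.1) gives
$$\nabla_u\bar g=W\bar A_U\quad\text{almost everywhere}\tag{5.8}$$
for a constant matrix $W$.

Integrate $D_u\bar A_U$ against a nonnegative test function to get a matrix $M_0$. As in Step 3, $\langle\bar S\ell,\ell\rangle\ne0$ for each nonzero $\ell\in U$. So the test function can be chosen to make the symmetric part $S_0$ of $M_0$ positive definite. By (5.8), $WM_0$ is symmetric and $S_0\pm WM_0\succeq0$. For $t\in\Sigma$, the matrix $(I+tW)M_0$ thus has positive definite Hermitian part. Therefore $\det(I+tW)\ne0$ on $\Sigma$.

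*Step 5: A flow that obeys the relation.* The present flow may violate (5.8) where $\bar A$ is multivalued, so we replace it.

Mollify $\bar A$ and $\bar g$ at scale $s$, on the set $U\times\Omega'_s$ of points at distance greater than $s$ from the boundary. Add $s\eta+\nabla b_s(\eta')$ to the mollified $\bar A$. Here $b_s$ is smooth and convex and tends to infinity at $\partial\Omega'_s$. It is scaled so that $\nabla b_s\to0$ locally uniformly. Call the results $A^s$ and $g^s$.

For $|t|<1$, the map $A^s_t=A^s+t\nabla g^s$ is smooth, maximal and strongly monotone. It is therefore a diffeomorphism onto $R^d$.

The quadruples $(A^s(\eta),\nabla g^s(\eta),\eta,-g^s(\eta))$ satisfy (4.2). Indeed, at times $t,t'$ and with $\eta_\theta=\eta'+\theta(\eta-\eta')$, its left side is
$$\int_0^1\big\langle\eta-\eta',\,A^s_t(\eta)-A^s_t(\eta_\theta)+A^s_{t'}(\eta_\theta)-A^s_{t'}(\eta')\big\rangle\,d\theta\ge0.$$
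By (M2) they are threads of a maximal monotone operator on the slab.

This operator has the flow $\det DA^s\,d\eta$, with weights $\det DA^s_t/\det DA^s$. These weights are polynomials of degree at most $d$, equal to $1$ at $0$, with no zeros in $\Sigma$. The set of all such polynomials is compact.

Apply Lemma 5 as $s\to0$, after moving a convergent family of threads to zero. By (M1) the limit has the same sections $\Gamma_t$ as before, so it still vanishes at $t_0$. By (5.8), the approximating threads satisfy $e_U=W(\xi_U-su)$. So the limit flow satisfies $e_U=W\xi_U$.

Lemma 7(b) now contradicts the minimality of $d$. ∎

## 6. PROOF OF THE MAIN RESULT.

We use the notation of the proof of Proposition 1. Fix $\Delta$ and a rational $\lambda>0$. It is enough to show that, for almost every $y$ with $\Delta\subset O_y$, the polynomial $\rho_y(\cdot,\lambda)$ is either zero or has no zero with real part in $\operatorname{int}\Delta$. Hurwitz's theorem as $\lambda\to0$, and a countable union over $\Delta$, then give Theorem 2.

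Suppose this fails. Normalize the nonzero polynomials to have unit norm. Some $\rho^*$ in the support of their distribution then has a forbidden zero.

There are real $s,v$, with $s+[-1,1]v\subset\operatorname{int}\Delta$, and $t_0\in\Sigma$, such that
$$\rho^*(s)>0,\qquad\rho^*(s+t_0v)=0.$$
If $\rho^*$ has a real zero in $\operatorname{int}\Delta$, take $s$ close to it. Otherwise take $s$ to be the real part of a forbidden zero, and $v$ a small multiple of its imaginary part.

Put $p^*(t)=\rho^*(s+tv)/\rho^*(s)$. Choose compact sets $Y_i$ of positive $\nu$-measure on which $\rho_y(s,\lambda)>0$ and the weights $\rho_y(s+tv,\lambda)/\rho_y(s,\lambda)$ are within $1/i$ of $p^*$.

In the graph of $T$, replace $\xi$ by $\xi+\lambda\eta$. Restrict the last variable to the line $s+tv$, and add the normal cone of the slab $|t|\le1$. This gives a maximal monotone $G$ with sections inverse to $A_{s+tv}+\lambda I$. Its domain contains the open slab, and the monotonicity pairing of any two graph points is at least $\lambda|\eta-\eta'|^2$.

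A null line must therefore have $\eta$ and $t$ constant. This is impossible, because $A_s$ has singleton values at the points coming from $Y_i$. So $G$ and $\Gamma_0$ are pointed.

Each $y\in Y_i$ gives a thread. By (2.2), the measure $\rho_y(s,\lambda)\,d\nu$ on $Y_i$, with the above weights, is a partial flow in the chart $x=\xi$. Its defect is Lebesgue measure off the relatively closed set $Z_i$ swept out by these threads. The section $Z_i^0$ at $t=0$ is compact and has positive $d$-dimensional measure.

Consider the cells of $G$. For fixed $i$ and $j$, the sets $N_j(a)$ with $a\in Z_i^0$ and $\varepsilon\le1$ stay in a compact part of the open slab. By (3.2), the value of $\eta$ changes by at most $j\sqrt{\varepsilon/\lambda}$ along $j$ steps. As $\varepsilon\to0$, every limit point of these sets therefore has the same $\eta$ as some $y\in Y_i$. It lies in $Z_i$, because the corresponding values of $A_{s+tv}$ are singletons. Hence the defect of the union of these sets tends to zero.

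Apply Lemma 4 with $\mu$ equal to Lebesgue measure on the hyperplane $t=0$, and with $\omega_j$ the defect restricted to that union. For small enough $\varepsilon_i$ we obtain $a_i\in Z_i^0$ such that
$$\operatorname{vol}(N_j(a_i)\setminus Z_i)\le i^{-1}\mu(N_1(a_i))\qquad(j\le i).\tag{6.1}$$

Move the thread through $a_i$ to zero. Apply Lemma 3 to the $d$-dimensional operator with graph $\Gamma_0$, at level $\varepsilon_i$, and take the rescaled coordinates as $(x,x^*)$. The inclusion $\Lambda^{-1}E\subset E_0$ shows that $N_1(a_i)\cap\{t=0\}$ lies in a fixed multiple of the cell of $\Gamma_0$. So $\mu(N_1(a_i))$ is bounded in the new coordinates. By (6.1), the defects tend to zero on each $N_j$.

In these coordinates $\{\eta=0\}$ is a $d$-dimensional null subspace. An orthogonal chart returns it to standard position, so that threads again have constant $\eta$. Pass to a subsequence along which these charts and the rescaled sections converge.

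Lemmas 3 and 5 now give an operator with pointed $\Gamma_0$ and a nonzero flow, all of whose weights equal $p^*$. Each $x(\Gamma_t)$ with $|t|<1$ has an interior, so the flow condition forces $p^*>0$ on $(-1,1)$. We therefore have a system. Since $p^*(t_0)=0$, all its transforms vanish at $t_0$. This contradicts Theorem 8 and proves Theorem 2. ∎

## 7. APPLICATION TO ONE-DIMENSIONAL SOLUTION SETS.

We first check that the model in the introduction does arise from a monotone operator.

**PROPOSITION 9:** *Let $D\subset R^k$ be nonempty, open and convex. Let $K$ be a skew $d\times d$ matrix, and let $S(t)=S_0+\sum_l t_lS_l$ be symmetric and positive definite on $D$. Then some maximal monotone operator in $R^{d+k}$ has, for $\nu$-almost every $y$, a solution set whose relative interior is a graph over $D$, with density proportional to $\det(K+S(t))$.*

PROOF: On $R^d\times D$ define $T(\xi,t)=(\eta,\tau)$ by
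$$\xi=(K+S(t))\eta,\qquad\tau_l=-\tfrac12\langle S_l\eta,\eta\rangle.$$
The monotonicity pairing of two graph points equals
$$\tfrac12\langle(S(t)+S(t'))(\eta-\eta'),\eta-\eta'\rangle\ge0.$$
Extend $T$ maximally, with domain in $R^d\times\operatorname{cl}D$. By continuity, its values on the open set do not change. The solution sets meeting that set have relative interiors $\{((K+S(t))\eta,t):t\in D\}$. The Jacobian of $(\eta,t)\mapsto(\xi,t)$ is $\det(K+S(t))$. ∎

In dimension one, this construction and Theorem 2 match exactly.

**THEOREM 10:** *Let $-\infty\le a<b\le\infty$, and let $\rho$ be a real polynomial, positive on $(a,b)$. The following are equivalent.*

*(i) For some maximal monotone operator in $R^n$, and a set of $y$ of positive $\nu$-measure, $\operatorname{ri}X_y$ has an injective affine parametrization by $(a,b)$ in which $\rho_y$ is proportional to $\rho$.*

*(ii) The degree of $\rho$ is at most $n-1$, and no zero of $\rho$ has real part in $(a,b)$.*

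PROOF: Proposition 1 and Theorem 2 show that (i) implies (ii).

Under (ii), $\rho$ is a positive multiple of a product of factors $\pm(t-c)$ and $(t-c)^2+\kappa^2$, with $c\notin(a,b)$. Choose each sign so that $\pm(t-c)>0$ on $(a,b)$. These factors are the determinants of the blocks
$$\big(\pm(t-c)\big)\qquad\text{and}\qquad\begin{pmatrix}\pm(t-c)&\kappa\\-\kappa&\pm(t-c)\end{pmatrix}.$$
Take their direct sum, complete it with an identity block to size $n-1$, and apply Proposition 9. ∎

For example, $1+t^3$ cannot occur on $(0,\infty)$ in the sense of (i), in any dimension, although its coefficients are nonnegative.

Nonreal zeros already appear for the linear generalized equations of [14]. In $R^3$, consider
$$x\in Ky+\partial\psi_{\mathbb B}(y),\qquad Ky=\kappa\,(0,0,1)\times y,$$
where $\psi_{\mathbb B}$ is the indicator function of the unit ball and $\kappa\neq0$. Let $T(x)$ be the set of solutions $y$. For $|y|=1$, the set $X_y$ is the half-line $\{Ky+ty:t\ge0\}$. The Jacobian of $(y,t)\mapsto Ky+ty$ gives the density $t^2+\kappa^2y_3^2$. Its zeros lie on the boundary of the region excluded by Theorem 2, and for $y_3\ne0$ it is not log-concave.

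For solution sets of dimension two or more, Theorem 2 is a necessary condition and Proposition 9 a sufficient one. I have not determined whether every density has the form $\det(K+S(t))$ in that case.
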